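# When Do Finitely Many Outputs Reveal the Dependence of Synchronous Stochastic Linear Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two linear systems in steady state whose innovations form an i.i.d. sequence of pairs. Suppose that any $k$ outputs of the first are independent of any $l$ outputs of the second. Must the systems be independent? For unrestricted noise the answer is arithmetic. The implication holds if and only if some polynomial with coefficients in $\{-1,0,1\}$, divided by the two noise filters, gives polynomials with at most $k$ and $l$ terms. Otherwise it fails for a noise law that is even singular to the product of its marginals. In contrast, under a moment condition, pairwise independence at finitely many lags suffices whenever neither marginal characteristic function vanishes on an interval. We find the exact tail condition separating these regimes, and the optimal order of the number of lags. A consistent test with a finite sample level guarantee follows, which needs no system identification.

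**Index Terms:** independence tests, stochastic linear systems, characterization theorems, spectral gaps

## I. Introduction

Two linear systems are *synchronous* if their innovations are jointly i.i.d. Tamás, Bálint and Csáji [1] test the independence of such systems by reconstructing the innovations. This takes a model class, invertible filters, confidence regions and zero initial conditions. Many other methods apply a dependence measure, such as the Hilbert–Schmidt independence criterion (HSIC) or the distance covariance, directly to lagged outputs [2]–[5]. These examine only a consequence of independence. For synchronous systems, however, all dependence comes from one bivariate law, so the consequence might be equivalent to independence. We determine when it is.

The closest earlier work is the theory of independent linear forms: the Darmois–Skitovich theorem, its vector version by Ghurye and Olkin, and Linnik's analysis of the sums $\sum_j|a_j|^z$; see [6]. In the first two, both forms see the same summands through nonsingular coefficients, and the conclusion is normality. Here the forms see different coordinates of dependent pairs, so those theorems do not apply. When moments determine the noise law, comparing cumulants shows that pairwise independence at all lags suffices. That argument says nothing about other laws. To our knowledge, the criterion of Section III and the finite lag theorems of Section IV are new.

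The tools are classical. The counterexamples combine band-limited densities, as in Khinchin's examples [7, Ch. XV], with Ingham's products [8] and Riesz products [9]. The positive result follows the pattern of Gelfand's proof of Wiener's lemma.

## II. Problem Setting

For $t\in\mathbb Z$, consider the scalar systems
$$
Y_t=G_1U_t+\sum_{j\ge0}a_jE_{t-j},\qquad Z_t=G_2V_t+\sum_{j\ge0}b_jN_{t-j}.\tag{1}
$$
The noise filters are $H_1(z)=\sum_ja_jz^j$ and $H_2(z)=\sum_jb_jz^j$, where $z$ is the backshift. We put $a_j=b_j=0$ for $j<0$ and assume:

- **A1** *The sequences $a,b$ are real and square summable, and $a_0b_0\ne0$.*
- **A2** *The pairs $(E_t,N_t)$, $t\in\mathbb Z$, are i.i.d. copies of $(E,N)\sim Q$, and the series in (1) converge almost surely.*
- **A3** *The input terms $G_1U_t$ and $G_2V_t$ are deterministic.*

The filters need not be rational or invertible. Deterministic terms do not affect independence, so we drop them. Unlike [1], we work in steady state. With zero initial conditions our question is trivial, since $(Y_1,Z_1)$ reveals $(E_1,N_1)$.

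The null hypothesis is
$$H_0:\ Q=Q_E\otimes Q_N .$$
It makes the output processes independent. For centered noise of finite variance the converse also holds. Indeed, a nonzero function of the Hardy space $H^2$ is nonzero almost everywhere on the circle. Hence the shifts of $a$ span $\ell^2(\mathbb Z)$, and the whole trajectory $\{Y_t\}$ determines $\{E_t\}$. The same applies to $\{Z_t\}$.

**Definition 1.** *The outputs are $(k,l)$-independent if every vector of $k$ of the $Y_t$ is independent of every vector of $l$ of the $Z_t$.*

Let $\varphi,\varphi_E,\varphi_N$ be the characteristic functions of $(E,N)$, $E$ and $N$. For finitely supported $f,g:\mathbb Z\to\mathbb R$,
$$
\mathbb E\exp\Big(i\sum_tf_tY_{-t}+i\sum_tg_tZ_{-t}\Big)=\prod_t\varphi\big((f*a)_t,(g*b)_t\big).\tag{2}
$$

## III. Arbitrary Noise Distributions

### A. Certificates

Call a polynomial *ternary* if its coefficients lie in $\{-1,0,1\}$ and its constant term is nonzero.

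**Definition 2.** *A $(k,l)$-certificate is a ternary polynomial $P$ such that the power series $P/H_1$ and $P/H_2$ are polynomials with at most $k$ and $l$ nonzero terms, respectively.*

**Theorem 1.** *Assume A1–A3. If a $(k,l)$-certificate exists, then $(k,l)$-independence implies $H_0$.*

*Proof.* Let $P=\sum_{j=0}^dP_jz^j$ be a certificate with $P_d\neq0$. Put
$$\tilde Y_t=\sum_jP_jE_{t-j},\qquad \tilde Z_t=\sum_jP_jN_{t-j}.$$
These are linear combinations of at most $k$ values of $Y$ and at most $l$ values of $Z$, respectively. Thus $\tilde Y_s$ and $\tilde Z_t$ are independent for all $s,t$.

First take $s=t$. Since $|\varphi(-u,-v)|=|\varphi(u,v)|$, comparing the moduli of the characteristic functions gives
$$|\varphi(u,v)|=|\varphi_E(u)\varphi_N(v)| .$$
So $\varphi$ factorizes wherever $\varphi_E(u)\varphi_N(v)=0$.

Next take $s=d$ and $t=0$. The two sums share only the time $0$. If $\varphi_E(u)\varphi_N(v)\ne0$, the factors from all other times are nonzero and cancel, leaving
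$$\varphi(P_du,P_0v)=\varphi_E(P_du)\,\varphi_N(P_0v).$$
The set of such $(u,v)$ is invariant under sign changes, so $\varphi$ factorizes there too. ∎

### B. Hidden Dependence

For the converse, we first show that arbitrarily accurate approximate certificates yield an exact one.

**Lemma 1.** *Assume A1, and that no $(k,l)$-certificate exists. Then there is $\eta>0$ such that*
$$\max\big(\|f*a-P\|_\infty,\ \|g*b-P\|_\infty\big)>\eta$$
*for all $f,g:\mathbb Z\to\mathbb R$ with at most $k$ and $l$ nonzero entries, and all nonzero $P:\mathbb Z\to\{-1,0,1\}$.*

*Proof.* Otherwise there are triples $(f^\nu,g^\nu,P^\nu)$ for which the maximum is at most $1$ and tends to $0$. After a common shift of each triple, $P^\nu_0\ne0$.

If $f^\nu$ is supported on $t_1<\dots<t_k$, causality gives
$$|a_0|\,|f^\nu_{t_i}|\le2+\|a\|_\infty\sum_{j<i}|f^\nu_{t_j}| .$$
Hence the entries of $f^\nu$, and likewise of $g^\nu$, are bounded uniformly in $\nu$.

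Pass to a subsequence along which each of the $k+l$ entries converges, and each position is constant or tends to $\pm\infty$. Let $f,g$ consist of the limits at the constant positions. Since $a_j,b_j\to0$, we have $f^\nu*a\to f*a$ and $g^\nu*b\to g*b$ pointwise.

Thus $P=f*a=g*b$ takes values in $\{-1,0,1\}$, and $P_0\ne0$. It tends to zero at $\pm\infty$, so its support is finite. Shift its first nonzero entry to position $0$. As $a_0b_0\neq0$, the shifted $f$ and $g$ also start at $0$. This gives a certificate, a contradiction. ∎

**Theorem 2.** *Assume A1 and A3, and that no $(k,l)$-certificate exists. Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\int_1^\infty W(x)x^{-2}dx<\infty$. Then some law $Q$ satisfying A2 has the following properties.*

1. *Both marginals have the same even density, with finite variance and $\mathbb P(|E|>x)=O(e^{-W(x)})$.*
2. *$Q$ and $Q_E\otimes Q_N$ are mutually singular.*
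3. *The outputs are $(k,l)$-independent.*

*Proof.* **The marginals.** Put $n_j=\lceil W(2^{j+1})\rceil+2$ and
$$F(x)=\prod_{j\ge0}\Big(\frac{\sin(e2^{-j}x)}{e2^{-j}x}\Big)^{n_j},\qquad T=2e\sum_{j\ge0}n_j2^{-j}<\infty .$$
For $2^j\le|x|\le2^{j+1}$ with $j\ge1$, the factors numbered $0$ and $j$ give $|F(x)|\le x^{-2}e^{-W(|x|)}$. So the probability density $p$ proportional to $F^2$ has property 1. Moreover, $F^2$ is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-T,T]$. By Fourier inversion, the characteristic function $\hat p$ vanishes outside $[-T,T]$.

**The coupling.** Take $\eta$ from Lemma 1, and an integer $\lambda>\max(3,2T)$ with
$$\frac1{\lambda-1}+\frac T\lambda\le\eta .$$
Let $\Lambda$ be the set of finite sums $m=\sum_{j\ge1}\varepsilon_j\lambda^j$ with digits $\varepsilon_j\in\{-1,0,1\}$. The digits of $m$ are unique, and distinct elements of $\Lambda$ are at least $\lambda$ apart. Put $c_m=2^{-\sum_j|\varepsilon_j|}$.

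The Fourier transforms of the nonnegative functions
$$p(x)p(y)\prod_{j=1}^n\big(1+\cos(\lambda^j(x+y))\big)$$
converge pointwise, as $n\to\infty$, to
$$\varphi(u,v)=\sum_{m\in\Lambda}c_m\,\hat p(u-m)\,\hat p(v-m).\tag{3}$$
The terms of (3) have separated supports. Thus the functions above are probability densities and $\varphi$ is continuous. By Lévy's theorem, $\varphi$ is the characteristic function of a law $Q$. Since $\varphi(u,0)=\varphi(0,u)=\hat p(u)$, both marginals have density $p$. They are centered with finite variance, so A2 holds.

**Singularity.** Let $X_j=\exp(i\lambda^j(E+N))$ for $j\geq1$. Under $Q$, (3) gives $\mathbb EX_j=1/2$ and $\mathbb EX_j\bar X_{j'}=1/4$ for $j\ne j'$. Under $Q_E\otimes Q_N$, both expectations vanish. In either case the $X_j$ are bounded and uncorrelated. Along a common subsequence, their averages therefore converge almost surely to $1/2$ under one law and to $0$ under the other.

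**Independence.** Let $f,g$ have at most $k$ and $l$ nonzero entries, and put $w=f*a$ and $w'=g*b$. By (2), it suffices to show
$$\prod_t\varphi(w_t,w'_t)=\prod_t\hat p(w_t)\,\hat p(w'_t).\tag{4}$$
If all entries of $w$ and $w'$ lie in $[-T,T]$, the two sides agree factor by factor.

Otherwise the right side is zero. Suppose that the left side is not. Then for each $t$ there is $m_t\in\Lambda$ with $|w_t-m_t|\le T$ and $|w'_t-m_t|\le T$. At least one $m_t$ is nonzero, and only finitely many are, because $w_t\to0$.

Let $j$ be the highest digit position used by any $m_t$, and let $P_t$ be the $j$th digit of $m_t$. Then $P\ne0$ and $|\lambda^{-j}m_t-P_t|\le1/(\lambda-1)$. Hence both $\lambda^{-j}w$ and $\lambda^{-j}w'$ are uniformly within $\eta$ of $P$. This contradicts Lemma 1 and proves (4). ∎

By Theorems 1 and 2, **$(k,l)$-independence implies $H_0$ for every noise law if and only if a $(k,l)$-certificate exists.** In particular, pairwise independence at all lags always suffices exactly when $H_1$ and $H_2$ are constant multiples of one ternary polynomial.

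### C. Rational Systems

**Corollary 1.** *Assume A1 and A3, and let $H_i=C_i/D_i$ be rational functions in lowest terms. The following are equivalent.*

1. *There is an $n$ such that, for every $Q$ satisfying A2, independence of $(Y_1,\dots,Y_n)$ and $(Z_1,\dots,Z_n)$ implies $H_0$.*
2. *Some ternary polynomial is divisible by both $C_1$ and $C_2$.*

*Proof.* The series $P/H_i$ is a polynomial exactly when $C_i$ divides $P$. Given such a $P$, the proof of Theorem 1 uses only finitely many outputs, and stationarity gives statement 1. If there is no such $P$, apply Theorem 2 with $k=l=n$. ∎

Zeros of ternary polynomials are algebraic units with modulus in $(1/2,2)$. So statement 2 fails for almost every pair of ARMA systems in which a moving average part is present. For such a pair and each $n$, some singular noise law gives records of length $n$ exactly their null distribution. No test can detect that alternative, even with known filters and any number of independent records of this length.

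## IV. Noises Without Spectral Gaps

The marginals in Theorem 2 have characteristic functions that vanish on intervals. Subject to a moment condition, this is the only obstruction. Assume:

- **A4** *For some $\delta\in(0,2]$, both $\mathbb E|E|^\delta+\mathbb E|N|^\delta$ and $\sum_j(|a_j|^\delta+|b_j|^\delta)$ are finite.*
- **A5** *Neither $\varphi_E$ nor $\varphi_N$ vanishes on a nonempty open interval.*

For stable rational filters, A4 asks only for a moment of some positive order. With $\delta=2$ it allows every filter in A1, including those with long memory.

### A. An Algebra of Dilations

Rescale the outputs so that $\max_j|a_j|=\max_j|b_j|=1$, and set
$$i_*=\max\{i:|a_i|=1\},\qquad j_*=\min\{j:|b_j|=1\},\qquad h_*=i_*-j_* .$$
Let $S$ be the multiplicative monoid generated by $-1$ and the nonzero $a_j$ and $b_j$. Since $a_j,b_j\to0$, the set $\{s\in S:|s|\ge\varepsilon\}$ is finite for every $\varepsilon>0$.

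Let $\mathcal A$ be the complex convolution algebra on $S^2$ with norm
$$\|\nu\|=\sum_{s,t\in S}|\nu(s,t)|\,|st|^{\delta/2}.$$
It is a commutative Banach algebra. Write $[s,t]$ for the unit mass at $(s,t)$, so that $[1,1]$ is the identity, and read $[s,t]$ as zero when $st=0$. To each lag $h\in\mathbb Z$ we attach
$$\mu_h=\sum_j[a_{j+h},b_j].$$
By A4 and the Cauchy–Schwarz inequality, $\sup_h\|\mu_h\|<\infty$.

**Lemma 2.** *Assume A1–A5. Let $\mathcal L\subset\mathbb Z$ be a finite set containing $h_*$, and suppose that*
$$\sum_{h\in\mathcal L}\nu_h*\mu_h=[1,1]\quad\text{for some }\nu_h\in\mathcal A.\tag{5}$$
*If $Y_h$ and $Z_0$ are independent for each $h\in\mathcal L$, then $H_0$ holds.*

*Proof.* Fix $(u,v)$ such that $\varphi_E(su)\varphi_N(sv)\ne0$ for all $s\in S$. By A5 and Baire's theorem, such points are dense. By continuity, it suffices to prove that $\varphi$ factorizes at $(u,v)$. On $S^2$ define
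$$r(s,t)=\frac{\varphi(su,tv)}{\varphi_E(su)\,\varphi_N(tv)} .$$
The denominators are bounded away from zero, because $S$ can accumulate only at $0$. The numerator minus the denominator is a covariance. The Cauchy–Schwarz inequality and $|e^{ix}-1|^2\le4|x|^\delta$ therefore give
$$|r(s,t)-1|\le C|st|^{\delta/2},\tag{6}$$
where $C$ depends on $u$, $v$ and $Q$.

The characteristic function of $Y_h$ is nonzero at $su$: each factor $\varphi_E(a_jsu)$ is nonzero, and the tail products tend to $1$ by A2. The same holds for $Z_0$ at $tv$. Dividing (2) by these values yields
$$\prod_{j:\,a_{j+h}b_j\ne0}r(a_{j+h}s,\,b_jt)=1\qquad(h\in\mathcal L,\ s,t\in S).\tag{7}$$

Let $|s_0t_0|\le\varepsilon$, with $\varepsilon$ small. By (6), the principal logarithm $\psi(s,t)=\log r(s_0s,t_0t)$ is defined and satisfies
$$|\psi(s,t)|\le2C\varepsilon^{\delta/2}|st|^{\delta/2}.$$
By (7), the sum $\sum_j\psi(a_{j+h}s,b_jt)$, over the same $j$, lies in $2\pi i\mathbb Z$. Its modulus is at most $2C\varepsilon^{\delta/2}\|\mu_h\|$, so it is zero for small $\varepsilon$. Now sum $\psi$ against both sides of (5). All sums converge absolutely, and we obtain $\psi(1,1)=0$. Thus $r(s_0,t_0)=1$.

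Consequently $r\ne1$ at only finitely many points. If there are any, choose one, $(s,t)$, with $|st|$ minimal. Apply (7) with $h=h_*$ at the point $(a_{i_*}s,b_{j_*}t)$. The factor with $j=j_*$ is $r(s,t)$. For every other $j$ we have $|a_{j+h_*}b_j|<1$, so its factor is $1$ by minimality. Hence $r(s,t)=1$, a contradiction. In particular $r(1,1)=1$. ∎

### B. Finitely Many Lags Suffice

**Theorem 3.** *Assume A1–A5. There is a finite set $\mathcal L$, depending only on $a$, $b$ and $\delta$, such that $H_0$ holds if and only if $Y_h$ and $Z_0$ are independent for each $h\in\mathcal L$.*

*Proof.* Let $\chi$ be a character of $\mathcal A$, that is, a nonzero multiplicative linear functional. Put $\alpha_j=\chi([a_j,1])$ and $\beta_j=\chi([1,b_j])$. Characters have norm one, so
$$|\alpha_j|\le|a_j|^{\delta/2},\qquad|\beta_j|\le|b_j|^{\delta/2},\qquad\alpha_{i_*}^2=\beta_{j_*}^2=1.\tag{8}$$
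Thus $A(z)=\sum_j\alpha_jz^j$ and $B(z)=\sum_j\beta_jz^j$ are nonzero functions in $H^2$. On the circle, $A(z)B(1/z)$ is integrable and nonzero almost everywhere. Its Fourier coefficients are
$$\sum_j\alpha_{j+h}\beta_j=\chi(\mu_h).\tag{9}$$
So no character annihilates all the $\mu_h$.

Every proper ideal of a commutative unital Banach algebra lies in the kernel of a character. Hence the ideal generated algebraically by the $\mu_h$ contains $[1,1]$. This is (5) for some finite $\mathcal L$. Add $h_*$ to $\mathcal L$ and apply Lemma 2. The other implication is immediate. ∎

Assumption A5 is mild. It holds for all infinitely divisible marginals, whose characteristic functions have no zeros. Also, Levinson's theorem [10, Ch. VII] states that $\varphi_E$ vanishes on no interval if
$$\int_1^\infty x^{-2}\log\mathbb P(E>x)\,dx=-\infty .$$
Thus one exponentially decaying tail is enough, however heavy the other is. Together with Theorems 2 and 3, this gives the exact tail threshold.

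**Corollary 2.** *Assume A1 and A3, and that no $(k,l)$-certificate exists. Let $W\ge0$ be nondecreasing. Consider the centered noise laws of finite variance with*
$$\mathbb P(|E|>x)+\mathbb P(|N|>x)=O(e^{-W(x)}).$$
*Then $(k,l)$-independence implies $H_0$ throughout this class if and only if $\int_1^\infty W(x)x^{-2}dx=\infty$.*

For example, dependence can hide under tails of order $e^{-x/\log^2x}$, but not under tails of order $e^{-x/\log x}$.

### C. The Number of Lags

To choose the lags without knowing the filters, assume:

- **A6** *For some $K\ge1$ and $\rho\in(0,1)$, we have $|a_j|\le K\rho^j|a_0|$ and $|b_j|\le K\rho^j|b_0|$ for all $j$.*

The relevant time scale combines the decay rate with the moment order:
$$\tau=\frac1{\delta\log(1/\rho)} .$$

**Theorem 4.** *Under A1–A6, Theorem 3 holds with $\mathcal L=\{-L,\dots,L\}$, where*
$$L=\big\lceil\,8\tau\log(2+4\tau)+9\delta\tau(1+\tau)\log K\,\big\rceil .$$

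*Proof.* After rescaling, $|a_j|,|b_j|\le K\rho^j$. So $i_*,j_*\le J:=\delta\tau\log K$, and $h_*\in\mathcal L$. It remains to show that no character annihilates all $\mu_h$ with $|h|\le L$.

Suppose that one does, and put $M=K^{\delta/2}(1+2\tau)$. By (8), $|\alpha_j|,|\beta_j|\le K^{\delta/2}e^{-j/(2\tau)}$. Hence $|A|,|B|\le M$ on the closed unit disc. Summing the bounds on (9) over $|h|>L$ gives
$$|A(z)B(1/z)|\le2M^2e^{-(L+1)/(2\tau)}\qquad(|z|=1).\tag{10}$$

Let $I_A$ be the mean of $\log|A|$ on the circle. Since $|\alpha_{i_*}|=1$, Cauchy's estimate gives a point $z_0$ with $|z_0|=1/3$ and $|A(z_0)|\ge3^{-J}$. The function $\log(M/|A|)$ is nonnegative and superharmonic, and the Poisson kernel at $z_0$ is at least $1/2$. Therefore
$$\log M+J\log3\ge\tfrac12(\log M-I_A),$$
that is, $I_A\ge-\log M-J\log9$. The same bound holds for $B$. Averaging the logarithm of (10) now yields
$$L+1\le2\tau(\log2+4\log M+J\log81),$$
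which contradicts the choice of $L$. ∎

For $K=1$ and large $\tau$, the window has order $\tau\log\tau$. We show that neither the logarithm nor the dependence on $\delta$ can be improved. Write $u^{\langle\sigma\rangle}=\operatorname{sgn}(u)|u|^\sigma$.

**Lemma 3.** *For each $\delta\in(0,2]$ there are $\sigma\in(0,8\delta]$, $\varepsilon>0$ and a noise law with finite moments of order $\delta$ such that*
$$\varphi(u,v)=\varphi_0(u)\varphi_0(v)\exp\big(\varepsilon u^{\langle\sigma\rangle}v^{\langle\sigma\rangle}\big),\qquad\varphi_0>0.\tag{11}$$

*Proof.* If $\delta>1/8$, take $\sigma=1$ and a positively correlated Gaussian pair.

Otherwise take $\sigma=2\delta\le1/4$ and $\varphi_0(u)=\exp(-|u|^\sigma-|u|^{2\sigma})$. Its density $p_0$ is the convolution of symmetric stable densities with indices $\sigma$ and $2\sigma$. So $p_0$ has a moment of order $\delta$, and $p_0(x)\ge c(1+|x|)^{-1-\sigma}$.

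For $\varepsilon\le1$, the function (11) is integrable. Its inverse Fourier transform is the real function
$$p_0(x)p_0(y)+\sum_{j\ge1}\frac{\varepsilon^j}{j!}\,g_j(x)g_j(y),\tag{12}$$
where $g_j$ is the inverse transform of $(u^{\langle\sigma\rangle})^j\varphi_0(u)$.

Write $g_j(x)$ as two integrals over the positive half-line. Rotate each to the imaginary half-axis on which its Fourier factor decays. In the right half-plane, $\operatorname{Re}u^\sigma\ge0$ and $\operatorname{Re}u^{2\sigma}\ge|u|^{2\sigma}/\sqrt2$. This justifies the rotation and gives
$$|g_j(x)|\le\int_0^\infty r^{j\sigma}e^{-r^{2\sigma}/\sqrt2-|x|r}\,dr .$$
Now use $e^{\varepsilon st}-1\le\varepsilon st\,e^{(s^2+t^2)/2}$ for $s,t\ge0$. The sum in (12) has modulus at most $\varepsilon G(x)G(y)$, where
$$G(x)=\int_0^\infty r^\sigma e^{-r^{2\sigma}/5-|x|r}\,dr\le C(1+|x|)^{-1-\sigma}.$$
For small $\varepsilon$, (12) is therefore a probability density. ∎

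**Theorem 5.** *There are absolute constants $c,\tau_0>0$ with the following property. Whenever $\delta\in(0,2]$ and $\rho\in(0,1)$ give $\tau\ge\tau_0$, there are dependent systems satisfying A1–A6 with $K=1$ for which $Y_h$ and $Z_0$ are independent for every $h<c\,\tau\log\tau$.*

*Proof.* Put $m=\lfloor\tau/100\rfloor$ and $n=\lfloor(\log_2m)/16\rfloor$, with $\tau_0$ so large that $n\ge1$. For $\mathbf k\in\mathbb N_0^n$, write $|\mathbf k|=\sum_ik_i$.

There are $\binom{65n}{n}\le2^{8n}$ vectors with $|\mathbf k|\le64n$. Choose $m_1,\dots,m_n\in\{m,\dots,2m-1\}$ so that these vectors have distinct sums $\sum_ik_im_i$. This is possible: under a uniform random choice, each of the fewer than $m$ pairs collides with probability at most $1/m$.

With $\kappa=2^{-1/2}$, define
$$A(z)=\sum_j\alpha_jz^j=\prod_{i=1}^n\frac{1-z^{m_i}/\kappa}{1-\kappa z^{m_i}},\qquad B(z)=\sum_j\beta_jz^j=\prod_{i=1}^n\frac1{1-\kappa z^{m_i}} .$$
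On the circle,
$$A(z)B(1/z)=\prod_{i=1}^n\frac{-z^{m_i}/\kappa}{1-\kappa z^{m_i}} .$$
So $\sum_j\alpha_{j+h}\beta_j$ vanishes for $h<\sum_im_i$ and is nonzero at $h=\sum_im_i$.

Next we bound the coefficients. We have $\alpha_0=\beta_0=1$ and $(1-x/\kappa)/(1-\kappa x)=1-\sum_{k\ge1}\kappa^kx^k$. Also, $\sum_ik_im_i=j$ forces $|\mathbf k|\ge j/(2m)$. Thus, for $j\ge1$,
$$|\alpha_j|,\,|\beta_j|\le2^{-j/(8m)}\sum_{\mathbf k:\ \sum_ik_im_i=j}2^{-|\mathbf k|/4}.$$
At most one term has $|\mathbf k|\le64n$, and it is at most $2^{-1/4}<0.85$. The other terms total at most $2^{-8n}(1-2^{-1/8})^{-n}<0.05$. With $\sigma$ from Lemma 3, it follows that
$$|\alpha_j|,\,|\beta_j|\le2^{-j/(8m)}\le e^{-8j/\tau}\le\rho^{\sigma j}.$$

Take the noise of Lemma 3, and set $a_j=\alpha_j^{\langle1/\sigma\rangle}$ and $b_j=\beta_j^{\langle1/\sigma\rangle}$. Then A1–A6 hold with $K=1$. By (2) and (11), the joint characteristic function of $(Y_h,Z_0)$, divided by the product of its marginals, is
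$$\exp\Big(\varepsilon u^{\langle\sigma\rangle}v^{\langle\sigma\rangle}\sum_j\alpha_{j+h}\beta_j\Big).$$
Dependence therefore first appears at the lag $\sum_im_i\ge nm\ge c\,\tau\log\tau$. ∎

### D. A Test Without Identification

Suppose that the input terms are absent or known. We combine Theorem 4 with the shift calibration of Harris [11]. Below, $\mathrm{HSIC}_n$ is the empirical HSIC with Gaussian kernels. Its population version vanishes exactly under independence [12].

> **Algorithm 1: Lagged Independence Test**
>
> **Inputs:** the outputs, a block length $n$, an integer $m\ge2$, and $L$ from Theorem 4.
>
> 1. For $|j|<m$, compute $T_j=\sum_{|h|\le L}\mathrm{HSIC}_n\big(\{(Y_{t+h},Z_{t+jn})\}_{t=1}^n\big)$.
> 2. Reject $H_0$ if $T_0>T_j$ for all $0<|j|<m$.

**Corollary 3.** *Under A1–A3 and $H_0$, the rejection probability is at most $1/m$ for every $n$. Under A1–A6, if $H_0$ fails, it tends to $1$ as $n\to\infty$.*

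*Proof.* Under $H_0$, the sequence $(T_j)_{j\in\mathbb Z}$ is stationary. The events $\{T_i>T_j\text{ for all }0<|j-i|<m\}$, for $i=0,\dots,m-1$, are disjoint and equally likely. This gives the level, as in [11].

For consistency, truncate both series in (1) after $q$ terms. The Gaussian feature map is bounded and Lipschitz. So the resulting change in $T_j$ tends to zero in mean as $q\to\infty$, uniformly in $n$, and the population values converge too.

After truncation, each sample pair is independent of all but $O(q)$ others, so the empirical mean embeddings have variance $O(q/n)$. If $j\neq0$ and $n>q+L$, the two coordinates of each pair are independent. Hence, in probability, $T_j\to0$ for $j\ne0$ and
$$T_0\to\sum_{|h|\le L}\mathrm{HSIC}(Y_h,Z_0).$$
This limit is positive by Theorem 4. ∎

## V. Illustrative Example: First-Order Systems

### A. Autoregressions

Take the filters used in [1]: $Y_t=0.5Y_{t-1}+E_t$ and $Z_t=0.3Z_{t-1}+N_t$. Here $P=1$ is a $(2,2)$-certificate. There is no $(1,1)$-certificate, since the filters are not polynomials. So some singular noise law makes $Y_s$ and $Z_t$ independent for all $s$ and $t$.

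Under A4 and A5, by contrast, lag zero alone suffices. Indeed, $h_*=0$, and $\mu_0$ has the inverse $[1,1]-[0.5,0.3]$.

### B. Moving Averages

Let $Y_t=E_t-\theta E_{t-1}$ and $Z_t=N_t-\gamma N_{t-1}$, with $\theta,\gamma\in(0,1)$. Reversing coefficients in Corollary 1, a fixed record length works for all noise laws exactly when $\theta$ and $\gamma$ are zeros of a common ternary polynomial.

Let $\theta_1=(\sqrt5-1)/2$. If $\theta=\gamma=\theta_1$, then
$$(1-\theta_1z)(1+z/\theta_1)=1+z-z^2$$
is a $(2,2)$-certificate. If $\theta=\gamma=0.618$, or any other rational number in $(0,1)$, no record length works.

On the diagonal $\theta=\gamma$, both behaviors are dense in $(1/2,1)$. For $x$ in this interval, take the greedy expansion $1=\sum_{j\ge1}\varepsilon_jx^j$ with $\varepsilon_j\in\{0,1\}$. The positive zeros of the ternary polynomials $1-\sum_{j\le n}\varepsilon_jz^j$ converge to $x$.

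The criterion cannot be checked for each system separately. Let $\theta_2\approx0.5437$ solve $x+x^2+x^3=1$. The pairs $(\theta_1,\theta_1)$ and $(\theta_2,\theta_2)$ both have certificates, but $(\theta_1,\theta_2)$ has none. If a ternary polynomial vanished at both numbers, Jensen's formula and Parseval's identity on the circle of radius $r=\sqrt{2/3}$ would give
$$\frac{r^2}{\theta_1\theta_2}\le(1-r^2)^{-1/2}.$$
This requires $\theta_1\theta_2>0.38$, whereas $\theta_1\theta_2<0.34$. (This way of bounding zeros is standard; see [13].)

## VI. Conclusion

For arbitrary noise, finitely many outputs decide the independence of synchronous systems exactly when the filters have a common ternary multiple. For noise without spectral gaps and under A4, finitely many pairs decide it for all filters. When the impulse responses are bounded by $\rho^j$ times their leading terms, the optimal lag window has order $\tau\log\tau$.

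Two questions remain open. We do not know whether Theorem 3 holds without A4. Also, the filters in Theorem 5 do not have bounded order, so a window depending only on the model orders may still exist for rational systems.
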